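# Lower Bounds for Single-Tiered Relay Node Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-tiered relay node placement, sensor nodes of range $r$ are given in the plane, and the network must be connected by adding as few relay nodes of range $R\ge r$ as possible. Lloyd and Xue gave a 7-approximation algorithm and asked for better ones. The strongest limit known on such improvements is that the ratio $1+1/687$ is NP-hard to achieve. We prove two stronger limits. No polynomial time algorithm has ratio $1+1/92$ unless P = NP, and none has ratio $1+1/23$ unless NP = ZPP. Like the earlier bound, ours require $R/r$ to be part of the input. They hold even when the sensor nodes have integer coordinates and lie in a band narrower than $R$.

## 1. Introduction

Sensor nodes have short radio ranges, so a deployed sensor field often falls into many pieces. The pieces can be joined by relay nodes, which talk to each other over longer distances. Relay nodes are expensive, and minimizing their number is NP-hard. This paper asks how close to the minimum an efficient algorithm can come.

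### A. Earlier work on relay node placement

Lin and Xue [9] proved NP-hardness for $R=r$. Lloyd and Xue [10] studied general $R\ge r$ in two models. In the *single-tiered* model, where sensor nodes may forward packets, they showed that a spanning tree algorithm has a ratio between 6 and 7. In the *two-tiered* model, where only relay nodes forward packets, they obtained the ratio $5+\epsilon$.

Efrat et al. [5] then gave a polynomial time approximation scheme for the two-tiered problem. For the single-tiered problem, the ratio of the spanning tree algorithm was shown to be 6 in [3]. Better algorithms followed, with ratios $3.11$ in [5] and $1+\ln 6+\epsilon<2.8$ in [2].

On the negative side, Efrat et al. [5] reduced bounded degree vertex cover to the single-tiered problem and showed that the ratio $1+1/687$ is NP-hard to achieve. We know of no later improvement of this bound.

### B. The bounds we prove

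We consider the single-tiered problem with $r$ and $R$ given in the input.

- Approximation within any constant below $278/275$, and in particular within $93/92$, is NP-hard (Theorem 4.1).
- A polynomial time $24/23$-approximation algorithm would imply NP = ZPP (Theorem 5.1).

The first result enlarges the gap of [5] more than sevenfold under the same assumption. The second enlarges it almost thirtyfold under a stronger assumption.

The plane obstructs reductions in two ways. Two paths of sensor nodes cannot cross without becoming connected. Also, a group of relay nodes can be attached to any nearby path at the price of one more relay node, so cheating is always cheap. A large gap therefore requires that almost no relay nodes be spent on overhead.

In our instances the sensor nodes form parallel horizontal *cables*. Each cable needs a relay node, which can be put at any of several sites. A solution is cheap only if these relay nodes line up into long unbroken chains. Thus one relay node both serves a cable and passes a decision on to its neighbors. The main task is to show that short pieces of many different chains cannot replace a few long chains.

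Several ideas come from earlier work. Relay links that jump over paths of sensor nodes appear in [5]. Section 4 uses the bi-wheels of Karpinski, Lampis and Schmied [8], a variant of the wheels of Berman and Karpinski [1]. As in [8], the cycle edges need no gadgets. The tests in Section 5 are a form of Feige's partition systems [6]. Trevisan [11] used randomization and a union bound to make set cover hard with small sets, and our random ordering of chains plays a similar role.

Section 2 gives definitions and the results that we cite. Section 3 describes the sensor field. Sections 4 and 5 prove the two bounds, and Section 6 concludes.

## 2. Problem Formulation and Background

### A. Terminology

*Definition 2.1 (**Single-Tiered Relay Node Placement**):* Let $\mathcal X$ and $\mathcal Y$ be finite sets of sensor nodes and relay nodes in the Euclidean plane. Two relay nodes are *adjacent* if their distance is at most $R$. Any other two nodes are adjacent if their distance is at most $r$. The set $\mathcal Y$ is *feasible* if the resulting graph on $\mathcal X\cup\mathcal Y$ is connected. Given $(\mathcal X,r,R)$, the problem 1tRNP asks for a feasible set of minimum size. This size is denoted by $\mathrm{opt}$. □

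An instance is *narrow* if $r=2$, $R$ is an integer smaller than $|\mathcal X|$, and the sensor nodes have integer coordinates and lie in a horizontal band of height less than $R$.

A *run* of a finite set $S$ of integers is a maximal interval of consecutive integers contained in $S$. We write $\mathrm{runs}(S)$ for the number of runs.

### B. Results that we use

The first result is due to Håstad [7]. We use the bounded occurrence form stated in [8, Theorem 2].

*Theorem 2.1:* For every $\epsilon>0$ there is a constant $B$ for which the following problem is NP-hard. The input is a system of $m$ linear equations modulo 2, each on exactly three variables, with every variable in at most $B$ equations. The task is to distinguish the case that some assignment violates at most $\epsilon m$ equations from the case that every assignment violates at least $(1/2-\epsilon)m$. □

A *bi-wheel of order $L$* has two disjoint cycles $C^0$ and $C^1$, each with vertices numbered $1,\dots,7L$ in cyclic order. The multiples of 7 are *contacts* and the other vertices are *checkers*. A perfect matching joins the checkers of $C^0$ to those of $C^1$. The bi-wheel is an *amplifier* if, whenever a vertex set contains $w\le L$ contacts, at least $w$ edges leave it.

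*Theorem 2.2 ([8, Theorem 1]):* For every sufficiently large $L$, some bi-wheel of order $L$ is an amplifier. □

Next, let $F$ be the field with $q=64$ elements, and put $k=q+1=65$ and $D=q^2=4096$. Choose pairwise linearly independent vectors $\xi_1,\dots,\xi_k\in F^2$, and let
$$\Gamma=\{(\langle \eta,\xi_1\rangle,\dots,\langle \eta,\xi_k\rangle):\eta\in F^2\}.$$
This is a subgroup of $F^k$ of size $D$. Any two coordinates of a random element of $\Gamma$ are uniform and independent. A *$\Gamma$-constraint* requires a tuple of $k$ distinct $F$-valued variables to lie in a given coset of $\Gamma$. Chan's theorem on pairwise independent subgroups [4] gives the following, where weights are replaced by repetition of constraints.

*Theorem 2.3:* For every $\epsilon>0$, given a list of $\Gamma$-constraints, it is NP-hard to distinguish the case that some assignment satisfies at least a fraction $1-\epsilon$ of them from the case that every assignment satisfies at most a fraction $D/q^k+\epsilon$. □

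In Theorems 2.1 and 2.3 we call the first case the *yes case* and the second the *no case*.

## 3. Sensor Fields Made of Cables

*Definition 3.1 (**Layout**):* A *layout* has *cables* $1,\dots,n$, *positions* $1,\dots,N$, and a set $A_j$ of cables for each position $j$. If $u\in A_j$, we say that $u$ has a *site* at $j$. Every cable has at least one site. □

Algorithm 1 turns a layout into a narrow instance in time polynomial in $n$ and $N$.

**Algorithm 1** The sensor field of a layout

INPUT: A layout.

OUTPUT: An instance of 1tRNP.

- step_1 Set $r=2$, $H=20n$ and $R=(N+1)H$. For each position $j$, set $x_j=j(R-H)$.
- step_2 For each cable $u$, put sensor nodes at $(x,20u)$ for all odd $x\in[0,NR]$, and at $(x,20u\pm6)$ for all even $x\in[0,NR]$.
- step_3 For each $j$ and each $u\in A_j$, put four *spur* sensor nodes at $(x_j,20u\pm2)$ and $(x_j,20u\pm4)$.

Each $x_j$ is even, so a spur node is at distance at least $\sqrt5$ from every sensor node of the middle line. Hence the sensor nodes of a cable form exactly three connected components, which we call its *wires*. If $u\in A_j$, a relay node at $(x_j,20u)$ is adjacent to all three wires of $u$.

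For every integer $j$, let *strip $j$* be the set of points with $(j-1)R\le x<jR$. For $1\le j\le N$, strip $j$ contains all points with $|x-x_j|\le2$, because $2<jH\le R-2$.

Different cables are at distance at least 8, so a relay node is adjacent to at most one cable. We say that a relay node *serves* cable $u$ if it is adjacent to at least two wires of $u$. The three lines of a cable are 6 apart, so such a relay node is adjacent to a spur node of $u$. Therefore *a relay node that serves $u$ lies in a strip $j$ with $u\in A_j$.*

*Lemma 3.1:* Let $S$ be a set of positions, and assign every cable to a position where it has a site. Call a cable *stray* if it is assigned outside $S$. Call a position of $S$ *idle* if no cable is assigned to it. Then
$$\mathrm{opt}\le n+\mathrm{runs}(S)+\#\{\text{stray cables}\}+\#\{\text{idle positions}\}.\qquad\square$$

PROOF. If cable $u$ is assigned to $j$, put a relay node at $(x_j,20u)$. Also put a relay node at $(x_j,20)$ whenever $j$ is idle, begins a run of $S$, or has a stray cable assigned to it. These additional nodes are adjacent to the middle wire of cable 1.

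Relay nodes at equal or consecutive positions are within distance $(R-H)+H=R$, and every position of $S$ has a relay node. So every relay node is connected to the middle wire of cable 1. Every wire is adjacent to a relay node, so the placement is feasible. ■

*Lemma 3.2:* Let $\mathcal Y$ be feasible, with $|\mathcal Y|=n+\Delta$. Let $S$ be the set of positions whose strips contain a relay node, and let $U$ be the number of cables that no relay node serves. Then
$$\mathrm{runs}(S)+2U\le\Delta+1.\qquad\square$$

PROOF. Let $\kappa$ be the number of components of the graph induced on $\mathcal Y$. Adjacent relay nodes lie in equal or consecutive strips, so each component occupies an interval of strips. Thus $\mathrm{runs}(S)\le\kappa$.

Contract each of these components to a vertex. Also contract each served cable, and each wire of an unserved cable. The result is a connected graph with $\kappa+(n-U)+3U$ vertices. Every edge of this graph comes from an adjacency between a relay node and a sensor node, and each relay node accounts for at most one edge. Hence $\kappa+n+2U-1\le|\mathcal Y|$. ■

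## 4. A Lower Bound Assuming P ≠ NP

*Theorem 4.1:* For every constant $\alpha<278/275$, it is NP-hard to approximate 1tRNP within $\alpha$ when $R$ is part of the input, even on narrow instances. □

Fix a small $\epsilon>0$ and take a system from Theorem 2.1. Repeat every equation $L_0$ times, where the constant $L_0\ge3/\epsilon$ exceeds the threshold of Theorem 2.2. From now on $m$ is the new number of equations, $\nu$ is the number of variables that occur, and $L_v$ is the number of occurrences of variable $v$. Then
$$\sum_vL_v=3m,\qquad \nu\le\epsilon m,\qquad 3\le\epsilon m.$$
Each $L_v$ is at most $BL_0$, so the amplifiers in Algorithm 2 can be found by exhaustive search.

**Algorithm 2** A layout for linear equations

INPUT: The system of $m$ equations.

OUTPUT: A layout with $n=22m$ cables.

- step_1 For each variable $v$, take an amplifier of order $L_v$ with cycles $C_v^0,C_v^1$. The positions are the vertices of all these cycles. Each cycle is listed, in the order of its numbering, as a *block* of consecutive positions.
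- step_2 For each of the $18m$ matching edges, create a *matching cable* with sites at the two ends of the edge.
- step_3 Give vertex $7i$ of both $C_v^0$ and $C_v^1$ to the $i$th equation containing $v$. Thus each equation owns six contacts.
- step_4 For each equation, on variables $v_1,v_2,v_3$, and each of the four triples $(a_1,a_2,a_3)$ that violate it, create a *clause cable*. Its three sites are the contacts of this equation on $C_{v_1}^{1-a_1}$, $C_{v_2}^{1-a_2}$ and $C_{v_3}^{1-a_3}$.

We apply Algorithm 1 to this layout. The theorem follows from two lemmas.

*Lemma 4.1:* In the yes case, $\mathrm{opt}\le(22+8\epsilon)m$. □

PROOF. Let $\sigma$ violate at most $\epsilon m$ equations, and let $S$ be the union of the blocks $C_v^{\sigma(v)}$. Then $\mathrm{runs}(S)\le\nu\le\epsilon m$. Assign each matching cable to its one site in $S$. No checker is then idle.

A satisfied equation owns three contacts in $S$. For $i=1,2,3$, one of its violating triples differs from $\sigma$ only at $v_i$. Assign the cable of that triple to the contact on $C_{v_i}^{\sigma(v_i)}$. The fourth violating triple differs from $\sigma$ everywhere, so its cable can be assigned to any of the three contacts. This equation thus has no stray cable and no idle contact.

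Assign the cables of the violated equations to arbitrary sites. Each such equation gives at most four stray cables and three idle contacts. Now apply Lemma 3.1. ■

*Lemma 4.2:* If there is a feasible set of size $22m+\Delta$, then some assignment violates at most $\frac{25}{12}\Delta+4\epsilon m$ equations. □

PROOF. Define $S$ and $U$ as in Lemma 3.2. For a variable $v$, let
$$g_v=\mathrm{runs}(S\cap C_v^0)+\mathrm{runs}(S\cap C_v^1).$$
Among the matching edges of its amplifier, let $b_v$ have both ends in $S$, and let $o_v$ have neither end in $S$.

The two sets $W_a=(C_v^a\cap S)\cup(C_v^{1-a}\setminus S)$, for $a=0,1$, partition the amplifier. Choose $a$ so that $W_a$ has at most $L_v$ contacts, and set $\sigma(v)=1-a$. Let $w_v$ be the number of contacts in $C_v^a\cap S$, and $w'_v$ the number in $C_v^{1-a}\setminus S$. At most $2g_v$ cycle edges and exactly $b_v+o_v$ matching edges leave $W_a$. The amplifier property gives
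$$w_v+w'_v\le2g_v+b_v+o_v.\tag{4.1}$$

We next compare $w_v$ with $w'_v$. In any interval of a block, the number of contacts differs by at most 1 from one sixth of the number of checkers. The sets $C_v^a\cap S$ and $C_v^{1-a}\setminus S$ together consist of at most $g_v+1$ intervals. The number of checkers in the first minus the number in the second is $b_v-o_v$. Hence
$$w_v-w'_v\le\tfrac16(b_v-o_v)+g_v+1.\tag{4.2}$$
Let $w,g,b,o$ be the sums of $w_v,g_v,b_v,o_v$ over all variables. Adding (4.1) and (4.2) and summing gives
$$2w\le3g+\tfrac76b+\tfrac56o+\nu.\tag{4.3}$$

Let $U'$ be the number of unserved clause cables. A matching cable with no site in $S$ is unserved, so $o+U'\le U$. There are $2\nu$ blocks, so Lemma 3.2 gives
$$g\le\Delta+1-2U+2\nu.\tag{4.4}$$
The set $S$ contains $18m+b-o$ checkers, and each of their strips holds a relay node. The $4m-U'$ served clause cables use distinct relay nodes in strips of contacts. Therefore $22m+b-o-U'\le22m+\Delta$, and
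$$b\le\Delta+U.\tag{4.5}$$

Suppose that $\sigma$ violates an equation, and consider the clause cable of the triple given by $\sigma$. Its sites all lie on cycles $C_v^{1-\sigma(v)}$. Either this cable is unserved, or one of its sites is counted in $w$. Different equations own different cables and contacts, so $\sigma$ violates at most $w+U'$ equations. Using (4.3)–(4.5) and $\frac56o+2U'\le2U$, we get
$$2(w+U')\le\tfrac{25}{6}\Delta+\left(-6+\tfrac76+2\right)U+7\nu+3\le\tfrac{25}{6}\Delta+8\epsilon m.\qquad\blacksquare$$

PROOF OF THEOREM 4.1: In the no case, Lemma 4.2 gives $\mathrm{opt}\ge22m+\frac6{25}(1-10\epsilon)m$. As $\epsilon\to0$, the ratio of this bound to that of Lemma 4.1 tends to $(22+\frac6{25})/22=278/275$. ■

## 5. A Lower Bound Assuming NP ≠ ZPP

In Section 4, most cables only keep the variables consistent. We now let every cable test the constraints, and we obtain consistency by putting the sites in random order.

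*Theorem 5.1:* Unless NP = ZPP, 1tRNP has no polynomial time $24/23$-approximation algorithm when $R$ is part of the input, even on narrow instances. □

Apply Theorem 2.3 with $\epsilon=q^{-k}$. Let $M$ be the number of constraints. By repeating the list, we may assume that $M$ exceeds any given constant. Let variable $v$ occur in $d_v\ge1$ constraints, and put $p_v=d_v/(kM)$. Then $\sum_vp_v=1$.

A *label* is a pair $(c,\ell)$, where $c$ is a constraint and $\ell$ is one of the $D$ assignments to its variables that satisfy it. There are $V=DM$ labels.

A *test at $v$* is a tuple $(c_a)_{a\in F}$ of constraints containing $v$, with repetitions allowed. There are $d_v^q$ tests at $v$. The test *contains* the labels $(c_a,\ell)$ with $a\in F$ and $\ell(v)=a$. For each $a$ there are $q$ such labels, so a test contains exactly $D$ labels.

**Algorithm 3** A random layout for $\Gamma$-constraints

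INPUT: The list of $M$ constraints.

OUTPUT: A layout with $n$ cables and $N=Dn$ positions.

- step_1 Set $Q=kM^{q+1}/\epsilon$. For each variable $v$ and each test at $v$, create $\lceil Qp_v/d_v^q\rceil$ cables belonging to that test.
- step_2 For each label $i$ and each cable $u$ whose test contains $i$, create a *slot* $(i,u)$. The slots with label $i$ form *block $i$*.
- step_3 Order each block uniformly at random, independently of the others, and concatenate the blocks. If $(i,u)$ is the $j$th slot of the resulting list, set $A_j=\{u\}$.

Since $q$ is constant, the layout has polynomial size. We again apply Algorithm 1. Let $n_v$ be the number of cables belonging to tests at $v$. Since $d_v^q\le M^q\le\epsilon Qp_v$, we have
$$Qp_v\le n_v\le(1+\epsilon)Qp_v,\qquad Q\le n\le(1+\epsilon)Q.\tag{5.1}$$
The proof of the theorem uses four lemmas.

*Lemma 5.1:* In the yes case, $\mathrm{opt}\le(1+3\epsilon)n$ for every outcome of step_3. □

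PROOF. Let $\sigma$ violate at most $\epsilon M$ constraints. Let $S$ be the union of the blocks $(c,\sigma|_c)$ over all satisfied constraints $c$. Then $\mathrm{runs}(S)\le M\le\epsilon n$.

A cable belonging to the test $(c_a)$ at $v$ has exactly one site in $S$ if $c_{\sigma(v)}$ is satisfied, and none otherwise. Assign it to that site if there is one, and to an arbitrary site otherwise. No position is idle. If $d'_v$ violated constraints contain $v$, then by (5.1) the number of stray cables is
$$\sum_v n_v\frac{d'_v}{d_v}\le(1+\epsilon)Q\sum_v\frac{d'_v}{kM}\le2\epsilon n.$$
Now apply Lemma 3.1. ■

For the no case, fix
$$\lambda=1.0439,\qquad y=\tfrac1{12},\qquad z=2^{-21}.$$
Define weights $\phi(0)=z^2/y$ and $\phi(s)=y^{s-1}$ for $s\ge1$. Thus $\phi(1)=1$ and all other weights are small. The next lemma says that independently chosen slots are unlikely to give nearly every cable exactly one slot.

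*Lemma 5.2:* Assume the no case. Give each label $i$ a number $\theta_i\in[0,1]$. Choose slots independently, taking each slot of block $i$ with probability $\theta_i$, and let $s_u$ be the number of chosen slots of cable $u$. If $\sum_u\mathbb E\,s_u\le\lambda n$, then
$$\mathbb E\prod_u\phi(s_u)\le e^{-0.84n}.\qquad\square$$

PROOF. Define
$$\pi_v(a)=\frac1{d_v}\sum_{c\ni v}\ \sum_{\ell:\,\ell(v)=a}\theta_{(c,\ell)},\qquad t_v=\sum_{a\in F}\pi_v(a),\qquad \mu_v=\max_{a\in F}\pi_v(a),$$
and put
$$\tau=\sum_vp_vt_v=\frac1M\sum_i\theta_i,\qquad \bar\mu=\sum_vp_v\mu_v.$$
The average of $\mathbb E\,s_u$ over the cables at $v$ is $t_v$. Hence (5.1) gives $Q\tau\le\sum_vn_vt_v\le\lambda n$, and so $\tau\le(1+\epsilon)\lambda<1.044$.

*We first bound the contribution of one variable $v$.* Pick a cable $u$ at $v$ uniformly at random, independently of the choice of slots. The constraints $c_a$ of its test are independent and uniform among those containing $v$. Therefore $s_u=\sum_aZ_a$, where the $Z_a$ are independent and $Z_a$ counts the chosen slots of $u$ whose label has $\ell(v)=a$. Since $\mathbb E Z_a=\pi_v(a)$, the probabilities $\alpha_a=\Pr[Z_a\ge1]$ are at most $\mu_v$.

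Let $J$ be the number of $a$ with $Z_a\ge1$, and let $A=\sum_a\alpha_a$. The generating function of $J$ is $P(x)=\prod_a(1-(1-x)\alpha_a)$. For $0\le x<1$,
$$P'(x)=\sum_a\alpha_a\prod_{b\ne a}\bigl(1-(1-x)\alpha_b\bigr)\le e^{\mu_v}Ae^{-(1-x)A}\le\frac{e^{\mu_v-1}}{1-x}.$$
If $J\ge1$, then $\phi(s_u)\le y^{J-1}$. So the mean of $\phi(s_u)$, over both $u$ and the slots, is at most
$$\frac{z^2}{y}+\frac{P(y)-P(0)}{y}\le\left(12ez^2+12\ln\tfrac{12}{11}\right)e^{\mu_v-1}\le1.0442\,e^{\mu_v-1}.$$
By concavity of the logarithm,
$$\sum_{u\text{ at }v}\ln\mathbb E\,\phi(s_u)\le n_v(\mu_v-0.9567).\tag{5.2}$$

*We next show that $\bar\mu$ is small.* We may assume $\tau>0$, since otherwise $\bar\mu=0$. Let $a_v$ maximize $\pi_v$. Let $\rho_v$ be the distribution on $F$ that gives $a_v$ probability $e^2/(q+e^2-1)$ and every other value probability $1/(q+e^2-1)$. Put $\beta=\ln(1+(e^2-1)/q)<0.0952$. Then $\ln(q\rho_v(a))$ equals $2-\beta$ for $a=a_v$, and $-\beta$ otherwise.

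For a label $i=(c,\ell)$, put $f_i=\sum_{v\in c}\ln\bigl(q\rho_v(\ell(v))\bigr)$. An assignment drawn independently from the distributions $\rho_v$ satisfies $q^{-k}\sum_ie^{f_i}$ constraints in expectation. As we are in the no case,
$$\sum_ie^{f_i}\le M(D+q^k\epsilon)=M(D+1).$$
Apply Jensen's inequality with weights $\theta_i/(M\tau)$, and then use $\theta_i\le1$. This gives
$$\sum_i\theta_if_i\le M\tau\ln\frac{\sum_i\theta_ie^{f_i}}{M\tau}\le M\tau\ln\frac{D+1}{\tau}.$$
The left side equals $\sum_vd_v(2\mu_v-\beta t_v)=kM(2\bar\mu-\beta\tau)$. Hence
$$\bar\mu\le\frac\tau2\left(\beta+\frac1{65}\ln\frac{4097}{\tau}\right)\le0.522\,(0.0952+0.1274)<0.1162,\tag{5.3}$$
because the middle expression increases with $\tau$ on $(0,1.044]$.

Different cables have disjoint sets of slots, so the $s_u$ are independent. By (5.1)–(5.3),
$$\ln\mathbb E\prod_u\phi(s_u)\le\bigl((1+\epsilon)0.1162-0.9567\bigr)n\le-0.84n.\qquad\blacksquare$$

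The next lemma relates random order to independent choice.

*Lemma 5.3:* Let $G$ be the number of runs of a uniformly random $h$-element subset of $\{1,\dots,T\}$, and let $\theta=h/T$. With the convention $0^0=1$,
$$\mathbb E\,z^{G}\le(T+1)\,\theta^h(1-\theta)^{T-h}\,e^{2\sqrt{zTh}}.\qquad\square$$

PROOF. The case $h=0$ is immediate. For $h\ge1$, the number of $h$-element subsets with $g$ runs is
$$\binom{h-1}{g-1}\binom{T-h+1}{g}\le\frac{(Th)^g}{(g!)^2}.$$
Therefore
$$\binom Th\,\mathbb E\,z^G\le\sum_{g\ge0}\left(\frac{(zTh)^{g/2}}{g!}\right)^2\le e^{2\sqrt{zTh}}.$$
Finally, $h$ is a most likely value of the binomial distribution with parameters $T$ and $\theta$. Hence $\binom Th\theta^h(1-\theta)^{T-h}\ge1/(T+1)$. ■

*Lemma 5.4:* In the no case, the probability that $\mathrm{opt}\le\lambda n$ tends to 0 as $M\to\infty$. □

PROOF. For a set $S$ of slots, let $s_u(S)$ be the number of slots of cable $u$ in $S$. Let $g(S)$ be the sum, over all blocks, of the number of runs that $S$ forms in the block after step_3. Consider the random variable
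$$\Phi=\sum_{S:\,|S|\le\lambda n}z^{g(S)}\prod_u\phi(s_u(S)).$$

*A cheap placement makes $\Phi$ large.* Suppose that $\mathcal Y$ is feasible and $|\mathcal Y|=n+\Delta\le\lambda n$. Take $S$ and $U$ from Lemma 3.2, and view $S$ as a set of slots. Then $|S|\le n+\Delta$ and $g(S)\le\mathrm{runs}(S)+V$. Let $U_0$ be the number of cables with $s_u(S)=0$. These cables are unserved, so $U_0\le U$. By Lemma 3.2, the term of $S$ in $\Phi$ is
$$z^{g(S)+2U_0}\,y^{|S|-n}\ge z^{V+1}(zy)^{\Delta}\ge z^{V+1}e^{-0.7482n}.\tag{5.4}$$
The last step uses $\Delta\le0.0439n$ and $\ln(1/(zy))<17.042$.

*The expectation of $\Phi$ is small.* Let block $i$ have $T_i$ slots. Group the sets $S$ by the numbers $h_i$ of slots that they take from the blocks. There are at most $(N+1)^V$ groups. Fix one of them and put $\theta_i=h_i/T_i$. Since $\sum_iT_i=Dn$ and $\sum_ih_i\le\lambda n$, the Cauchy–Schwarz inequality gives
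$$\sum_i2\sqrt{zT_ih_i}\le2n\sqrt{zD\lambda}<0.0904n.$$
The blocks are ordered independently. So for each $S$ in the group, Lemma 5.3 gives
$$\mathbb E\,z^{g(S)}\le(N+1)^Ve^{0.0904n}\prod_i\theta_i^{h_i}(1-\theta_i)^{T_i-h_i}.$$
The product on the right is the probability that the experiment of Lemma 5.2 chooses exactly $S$. That lemma applies, because its expected number of chosen slots is $\sum_ih_i\le\lambda n$. Multiplying by $\prod_u\phi(s_u(S))$ and summing, first within a group and then over the groups, we obtain
$$\mathbb E\,\Phi\le(N+1)^{2V}e^{(0.0904-0.84)n}=(N+1)^{2V}e^{-0.7496n}.\tag{5.5}$$

By (5.4), (5.5) and Markov's inequality,
$$\Pr[\mathrm{opt}\le\lambda n]\le(N+1)^{2V}z^{-V-1}e^{-0.0014n}.$$
This tends to 0, since $V=DM$, $N=Dn$ and $n\ge M^{65}$. ■

PROOF OF THEOREM 5.1: Suppose that there is a polynomial time $24/23$-approximation algorithm. Run it on the instance built above, and answer "yes" if it uses at most $\lambda n$ relay nodes.

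Since $\frac{24}{23}(1+3\epsilon)<\lambda$, Lemma 5.1 shows that the answer is always correct in the yes case. By Lemma 5.4, it is correct with probability $1-o(1)$ in the no case. Both statements remain true if the orders are generated from fair bits by rejection sampling, with a fixed order used after polynomially many failures.

Thus NP ⊆ coRP. Taking complements gives coNP ⊆ RP, so NP ⊆ coRP ⊆ coNP ⊆ RP. Hence NP = RP ∩ coRP = ZPP. ■

## 6. Conclusions

When $R/r$ is part of the input, the ratio 7 of Lloyd and Xue for single-tiered relay node placement cannot be lowered to $93/92$ unless P = NP, or to $24/23$ unless NP = ZPP. Both proofs use the same field of parallel cables, in which each additional chain of relay nodes costs an additional relay node.

We do not claim that either constant is optimal, and a wide gap remains to the ratio $1+\ln6+\epsilon$ of [2]. Our instances have unbounded $R/r$, so they say nothing about a fixed ratio of ranges. It would also be interesting to replace the random orders of Algorithm 3 by explicit ones, which would give the second bound under P ≠ NP.
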